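# A SHORT PROOF OF SOCIAL LEARNING WITH TIME-VARYING WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Liu, Fang, Wang and Wang on non-Bayesian social learning with weights $A(t)=(1-\eta(t))I+\eta(t)A$. There are finitely many states and signals, the network is strongly connected, self-reliances are bounded away from zero, and some agent has a positive prior on the true state. Almost surely, forecasts become correct; if $\eta(t)$ is bounded away from zero, beliefs reach a consensus; and if the true state is also collectively identifiable, it is learned. One variance inequality replaces the multi-step forecasts and revealing signal sequences of earlier proofs, and no martingale convergence theorem is needed. A separate argument weakens the condition on $\eta(t)$ to $\sum_t\eta(t)=\infty$.

**Keywords** Consensus, forecasts, social learning, time-varying weights.

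## 1 Introduction

People form opinions partly from what they see and partly from what they are told. When nobody sees enough to settle a question alone, it matters whether talking can make up the difference. This is the basic question of social learning.

In Bayesian models, agents draw fully rational inferences from the behavior of others [1, 2]. In non-Bayesian models, they follow simple rules such as averaging [3, 4]. Jadbabaie, et al. [5] studied a rule with both features, in which each agent averages her own Bayesian posterior with her neighbors' beliefs. Liu, et al. [6] extended their results on forecasts, consensus and learning to a family of time-varying weights.

The hard step is to pass from correct forecasts to correct beliefs, since a mixture of false states may predict the next signal perfectly. For this step, [6] refers to [5], whose argument also appears in Molavi and Jadbabaie [7]. As presented in [7], it first shows by induction that $k$-step forecasts become correct for every $k$, using conditional forms of the Borel–Cantelli lemma and the bounded convergence theorem. It then constructs, by likelihood maximization and rational approximation, a long signal sequence that is most probable under the true state. To obtain consensus, [6] adds coefficients of ergodicity, scrambling matrices and the Toeplitz lemma. Parasnis, et al. [8] recover the theorem within a general theory of random networks, which also establishes correct forecasts at every horizon.

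Our proof avoids these tools. An agent who hesitates between states with different signal laws must change her forecast noticeably after some signal. Her forecasts therefore cannot be accurate both today and tomorrow. Lemma 3.3 states this as an inequality, which eliminates the false states directly. Consensus on the remaining states follows from a monotone ratio, because they all obey the same exact linear recursion.

Several ingredients are borrowed. The logarithmic potential and the propagation of vanishing beliefs along edges come from [5, 7], and the common left eigenvector of the weight matrices from [6]. Summing forecast errors against a logarithmic potential goes back to Solomonoff [9]. Monotone ratios are classical for products of nonnegative matrices [10]. Our identity (4) is the two-step case of the identity that starts the induction in [7]. The contribution here is to turn that identity into a variance bound, which makes both the induction and the revealing sequence unnecessary.

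Section 2 fixes the notation, and Section 3 contains the theorem and its complete proof. Section 4, which that proof does not use, treats the conjecture in [6] about vanishing weights. Section 5 concludes.

## 2 Preliminaries

### 2.1 Social Networks

The agents $V=\{1,2,\cdots,n\}$ are the nodes of a directed graph. The set $N_i\subset V\setminus\{i\}$ consists of the agents whose beliefs agent $i$ observes. The network is strongly connected if every ordered pair of agents is joined by a directed path. We fix a row-stochastic matrix $A=[a_{ij}]$ such that, for $j\ne i$, we have $a_{ij}>0$ exactly when $j\in N_i$.

### 2.2 States and Beliefs

The state set $\Theta$ is finite and contains the true state $\theta^*$. The belief $\mu_{i,t}$ of agent $i$ at time $t$ is a probability distribution on $\Theta$, and the priors $\mu_{i,0}$ are given. We write $\mu_t(\theta)=[\mu_{1,t}(\theta),\cdots,\mu_{n,t}(\theta)]^{\mathrm T}$, and $\mathbf 1$ for the vector of ones.

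### 2.3 Signals and Signal Structures

At each time $t\ge1$, agent $i$ observes a signal $s^i_t$ in a set $S_i$, which is finite as in [5]. Her model for it under state $\theta$ is a distribution $\ell_i(\cdot|\theta)$, and its actual law is $\ell_i^*=\ell_i(\cdot|\theta^*)$. The signal vectors are independent and identically distributed over time, but their components may be dependent. Let $F_t$ be the history of signals up to time $t$, and let $E^*$ denote expectation. We discard the null set of paths on which a signal of probability zero occurs.

The states observationally equivalent to $\theta^*$, for agent $i$ and for all agents respectively, form the sets

$$\overline\Theta_i=\{\theta\in\Theta:\ell_i(\cdot|\theta)=\ell_i^*\},\qquad \overline\Theta=\overline\Theta_1\cap\cdots\cap\overline\Theta_n .$$

### 2.4 Definitions of Social Learning

**Definition 2.1** (see [5]) The forecast of agent $i$ is $m_{i,t}(\cdot)=\sum_\theta\ell_i(\cdot|\theta)\mu_{i,t}(\theta)$. Her forecasts are *eventually correct* on a path if $m_{i,t}\to\ell_i^*$ there.

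**Definition 2.2** (see [5, 6]) The beliefs *reach a consensus* on a path if, for every $\theta$, the vector $\mu_t(\theta)$ converges there to a multiple of $\mathbf 1$. Agent $i$ *learns the true state* on a path if $\mu_{i,t}(\theta^*)\to1$ there.

## 3 Social Learning with Time-Varying Weights

### 3.1 Belief Updating Rule

Beliefs evolve by

$$\mu_{i,t+1}(\theta)=a_{ii}(t)\mu_{i,t}(\theta)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta),\tag{1}$$

where, for a given sequence $\eta(t)\in(0,1]$,

$$A(t)=[a_{ij}(t)]=(1-\eta(t))I+\eta(t)A.\tag{2}$$

Likelihoods are allowed to vanish. If the denominator in (1) is zero, the fraction is read as $1$.

### 3.2 Assumptions and Main Results

**Assumption 3.1** For some $\sigma>0$, we have $\eta(t)\ge\sigma$ at all times.

**Theorem 3.2** (Theorem 3.2 of [6]) *Let the beliefs follow* (1) *and* (2)*, and assume that:*

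(a) *the network is strongly connected;*

(b) *the self-reliances satisfy $a_{ii}(t)\ge\gamma$ for some $\gamma>0$ and all $i,t$;*

(c) *$\mu_{i,0}(\theta^*)>0$ for some $i$.*

*Then almost surely the forecasts of all agents are eventually correct. If also*

(d) *Assumption* 3.1 *holds,*

*then almost surely the beliefs reach a consensus. If, moreover,*

(e) *$\overline\Theta=\{\theta^*\}$,*

*then almost surely every agent learns the true state.*

Condition (b) holds for every sequence $\eta(t)$ when $A$ has a positive diagonal. In [6] it is worded as positivity of the diagonal of $A(t)$, but the proof there uses a uniform bound, as does the derivation in [8]. Remark 3.4 shows that the theorem is false under mere positivity.

Define the forecast error, and its sum with the expected next error, by

$$e_{i,t}=\sum_{s\in S_i}|m_{i,t}(s)-\ell_i^*(s)|,\qquad u_{i,t}=e_{i,t}+E^*[e_{i,t+1}|F_t].$$

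**Lemma 3.3** *For every agent $i$, time $t$ and signal $r\in S_i$,*

$$a_{ii}(t)\sum_{\theta}\mu_{i,t}(\theta)\,[\ell_i(r|\theta)-m_{i,t}(r)]^2\le u_{i,t}.\tag{3}$$

*Proof* Fix the history $F_t$, and write $a,\mu,m$ for $a_{ii}(t),\mu_{i,t},m_{i,t}$. Let $g(s)\in[-1,1]$ be the value that $m_{i,t+1}(r)-\ell_i^*(r)$ takes if $s^i_{t+1}=s$. Multiplying (1) by $m(s)\ell_i(r|\theta)$ and summing over $\theta$ gives

$$m(s)g(s)=a\sum_\theta\mu(\theta)\ell_i(r|\theta)\ell_i(s|\theta)+b\,m(s),\tag{4}$$

where $b$ collects the neighbors' terms and $-\ell_i^*(r)$, and so does not depend on $s$. Summing over $s$ gives $\sum_s m(s)g(s)=a\,m(r)+b$. Subtract $m(r)$ times this from the case $s=r$ of (4). Then $b$ cancels, and

$$a\Big[\sum_\theta\mu(\theta)\ell_i(r|\theta)^2-m(r)^2\Big]=\sum_s m(s)g(s)\big[1_{\{s=r\}}-m(r)\big]\le\sum_s m(s)|g(s)|\le e_{i,t}+\sum_s\ell_i^*(s)|g(s)|.$$

The first expression is the left side of (3), and the last sum is at most $E^*[e_{i,t+1}|F_t]$. ∎

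We also use two textbook facts.

- An irreducible stochastic matrix $A$ has a probability vector $v$ with positive entries and $v^{\mathrm T}A=v^{\mathrm T}$ [10]. By (2), also $v^{\mathrm T}A(t)=v^{\mathrm T}$.
- Pinsker's inequality [11] states that $\big(\sum_s|p(s)-q(s)|\big)^2\le2D(p\|q)$ for distributions $p,q$, where $D(p\|q)=\sum_{p(s)>0}p(s)\log\frac{p(s)}{q(s)}$.

**Proof of Theorem 3.2** For all $\theta\in\overline\Theta$, rule (1) is the same linear recursion

$$\mu_{t+1}(\theta)=B(t)\mu_t(\theta),\tag{5}$$

where $B(t)$ is $A(t)$ with its $i$-th diagonal entry multiplied by $\ell_i^*(s^i_{t+1})/m_{i,t}(s^i_{t+1})$. This factor is at least the smallest positive value of $\ell_i^*$, so by (b) the diagonal of $B(t)$ is bounded away from zero. By (a), any two agents are joined by a walk of exactly $n$ steps, loops allowed. Hence

$$\Phi(t)=B(t+n-1)\cdots B(t)$$

has positive entries. Under (d), they are all at least some $\delta>0$ independent of $t$.

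*Step 1: Forecasts.* By (c) and (5), $\mu_{i,t}(\theta^*)>0$ for all $i$ and $t\ge n$. For such $t$, the number $L_t=\sum_iv_iE^*\log\mu_{i,t}(\theta^*)\le0$ is finite, since there are finitely many histories of length $t$. Concavity of the logarithm in (1) gives

$$\log\mu_{i,t+1}(\theta^*)\ge\sum_ja_{ij}(t)\log\mu_{j,t}(\theta^*)+a_{ii}(t)\log\frac{\ell_i^*(s^i_{t+1})}{m_{i,t}(s^i_{t+1})}.$$

Given $F_t$, the last logarithm has mean $D_{i,t}=D(\ell_i^*\|m_{i,t})\ge e_{i,t}^2/2$. Averaging with weights $v_i$ and taking expectations yields $L_{t+1}-L_t\ge\gamma\sum_iv_iE^*D_{i,t}$. Sum this over $t$ and use $E^*u_{i,t}^2\le2E^*e_{i,t}^2+2E^*e_{i,t+1}^2$ to get

$$E^*\sum_{t\ge n}D_{i,t}<\infty,\qquad E^*\sum_{t\ge n}u_{i,t}^2<\infty.\tag{6}$$

Thus almost surely $e_{i,t}\le u_{i,t}\to0$ for all $i$, which proves the first statement. Fix such a path from now on.

*Step 2: Learning.* If $\theta\notin\overline\Theta_i$, choose $r$ with $\ell_i(r|\theta)\ne\ell_i^*(r)$. Then $\ell_i(r|\theta)-m_{i,t}(r)$ has a nonzero limit, so (3) and (b) give

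$$\mu_{i,t}(\theta)\to0\qquad\text{for all }\theta\notin\overline\Theta_i.\tag{7}$$

Now assume (d). For $j\in N_i$ we have $\mu_{i,t+1}(\theta)\ge\sigma a_{ij}\mu_{j,t}(\theta)$, so the limit zero passes from each agent to her neighbors. By (a), $\mu_t(\theta)\to0$ for every $\theta\notin\overline\Theta$. Therefore

$$z_t:=\sum_{\theta\in\overline\Theta}\mu_t(\theta)\to\mathbf 1.$$

Under (e), this is the third statement.

*Step 3: Consensus.* It remains to treat $\theta\in\overline\Theta$. For $t\ge n$, put

$$c_t=\min_i\frac{\mu_{i,t}(\theta)}{z_{i,t}}\in[0,1],\qquad y_t=\mu_t(\theta)-c_tz_t\ge0.$$

Both $\mu_t(\theta)$ and $z_t$ obey (5), so $\mu_{t+1}(\theta)-c_tz_{t+1}=B(t)y_t\ge0$. Hence $c_t$ is nondecreasing and has a limit $c$. Likewise, $\mu_{t+n}(\theta)-c_tz_{t+n}=\Phi(t)y_t$. Reading this at a coordinate $i$ that attains the minimum $c_{t+n}$ gives

$$\delta\sum_jy_{j,t}\le(c_{t+n}-c_t)\,z_{i,t+n}\to0.$$

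So $y_t\to0$ and $\mu_t(\theta)\to c\mathbf 1$, which proves the second statement. ∎

**Remark 3.4** Condition (b) cannot be replaced by $a_{ii}(t)>0$. Take two agents with $a_{12}=a_{21}=1$ and $\eta(t)=1-2^{-t-1}$, so that $a_{ii}(t)=2^{-t-1}>0$. Let there be two states, and let each agent observe a coin whose probability of heads is $2/3$ under $\theta^*$ and $1/3$ under the other state. Let both priors on $\theta^*$ be $1/4$. Conditions (a), (c), (d) and (e) hold. The fraction in (1) is at most $2$, so

$$\max_i\mu_{i,t}(\theta^*)\le\frac14\prod_{k\ge0}(1+2^{-k-1})<\frac34 .$$

Neither agent learns, and neither has eventually correct forecasts.

## 4 The Conjecture About $\eta(t)$

In the simulations of [6], learning succeeds for $\eta(t)=1/t$ and fails for $\eta(t)=1/t^2$. Its authors conjectured that a restriction on the rate of decay could replace Assumption 3.1. For pure averaging without new signals, the condition $\sum_t\eta(t)=\infty$ appears in [4]. For rules that pool beliefs first and apply Bayes' rule afterwards, learning is known under conditions of the type $t\eta(t)\to\infty$ [12–14]. For rule (1), Lemma 3.3 shows that divergence of the series suffices.

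**Theorem 4.1** *Theorem* 3.2 *remains true when* (d) *is replaced by $\sum_t\eta(t)=\infty$.*

The proof absorbs the perturbation into a tail sum, as is usual in stochastic approximation, and uses a standard weighted quadratic comparison function (see, e.g., [15]).

*Proof* Statements (6) and (7) were proved without (d). Fix $\theta\in\Theta$ and write (1) as $\mu_{t+1}(\theta)=A(t)\mu_t(\theta)+\omega_t$. We first show that $\sum_t\omega_t$ converges almost surely.

Fix $i$ and $t\ge n$, and drop these indices from $\mu,m,e,u,D$. Then $\omega_{i,t}=w(s^i_{t+1})$, where

$$w(s)=a_{ii}(t)\mu(\theta)\Big[\frac{\ell_i(s|\theta)}{m(s)}-1\Big].$$

As $w(s)$ is $a_{ii}(t)$ times a posterior minus its prior, we have $|w|\le1$ and $\sum_sm(s)w(s)=0$.

Put $h=|\ell_i(s|\theta)-m(s)|$ and $d=|\ell_i(s|\theta)-\ell_i^*(s)|$. If $d=0$, then $\mu(\theta)h\le e\le u$. If $d>0$, then $d\le h+e$ and (3) give

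$$d\,\mu(\theta)h\le\mu(\theta)h^2+e\le(1+1/\gamma)u.$$

Also, $\ell_i^*(s)|w(s)|\le m(s)|w(s)|+e\le\mu(\theta)h+e$. Hence there is a nonrandom constant $C$, independent of $t$, such that $|w(s)|\le Cu$ whenever $\ell_i^*(s)>0$. Since $1-x\le-\log x$, the remaining signals have total $m$-mass

$$\sum_{\ell_i^*(s)>0}\ell_i^*(s)\Big[1-\frac{m(s)}{\ell_i^*(s)}\Big]\le D.$$

Consequently,

$$\omega_{i,t}^2\le C^2u^2,\qquad \big|E^*[\omega_{i,t}|F_t]\big|=\Big|\sum_s[\ell_i^*(s)-m(s)]w(s)\Big|\le Cu^2+D.$$

By (6), the conditional means are almost surely absolutely summable, and the partial sums of the centered terms form a martingale bounded in $L^2$. Such a martingale converges almost surely, and therefore so does $\sum_t\omega_t$.

Fix a path of convergence and let $R_t=\sum_{k\ge t}\omega_k\to0$. The number $c=v^{\mathrm T}(\mu_t(\theta)+R_t)$ does not depend on $t$. The vector $x_t=\mu_t(\theta)+R_t-c\mathbf 1$ satisfies

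$$v^{\mathrm T}x_t=0,\qquad x_{t+1}=A(t)x_t+\eta(t)(I-A)R_t.$$

With $\|x\|^2=\sum_iv_ix_i^2$, we have

$$\|x\|^2-\|A(t)x\|^2=\sum_iv_i\sum_{j<k}a_{ij}(t)a_{ik}(t)(x_j-x_k)^2\ge\gamma\eta(t)\sum_{i\ne j}v_ia_{ij}(x_i-x_j)^2.$$

By (a), the last sum vanishes only on constant vectors, so it is positive definite on the subspace $v^{\mathrm T}x=0$. On that subspace, therefore, $\|A(t)x\|\le(1-\kappa\eta(t))\|x\|$ for a constant $\kappa\in(0,1)$.

Given $\varepsilon>0$, for all large $t$ we have $\|(I-A)R_t\|\le\kappa\varepsilon$, and then

$$\|x_{t+1}\|-\varepsilon\le(1-\kappa\eta(t))(\|x_t\|-\varepsilon).$$

As $\sum_t\eta(t)=\infty$, iteration gives $\limsup_t\|x_t\|\le\varepsilon$. Thus $\mu_t(\theta)\to c\mathbf 1$, which is consensus. If $\theta\notin\overline\Theta$, then $c=0$ by (7). Under (e), every agent therefore learns the true state. ∎

**Remark 4.2** The divergence condition cannot be weakened in general. Assume (a)–(c) and $\sum_t\eta(t)<\infty$. Let $\overline\Theta_1=\{\theta^*\}$ and $\overline\Theta_2=\Theta$, and let $\mu_{2,0}(\theta)>0$ for some $\theta\ne\theta^*$. Then (e) holds, and $\mu_{1,t}(\theta)\to0$ almost surely by (7). However,

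$$\mu_{2,t+1}(\theta)\ge\max\{\gamma,1-\eta(t)\}\,\mu_{2,t}(\theta),$$

and the infinite product of these factors is positive. Both consensus and learning fail.

## 5 Conclusions

We have proved the theorem of [6], for finitely many states and signals and uniformly positive self-reliances, from a telescoping sum, a variance inequality and a monotone ratio. Under the same hypotheses, the lower bound on $\eta(t)$ can be replaced by $\sum_t\eta(t)=\infty$, which agrees with the simulations in [6] for $1/t$ and $1/t^2$. Lemma 3.3 does not use the special form (2) of the weights, so it may also be useful for more general time-varying networks.

## References

[1] Banerjee A, A simple model of herd behavior, *The Quarterly Journal of Economics*, 1992, **107**(3): 797–817.

[2] Gale D and Kariv S, Bayesian learning in social networks, *Games and Economic Behavior*, 2003, **45**(2): 329–346.

[3] DeGroot M H, Reaching a consensus, *Journal of the American Statistical Association*, 1974, **69**(345): 118–121.

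[4] DeMarzo P M, Vayanos D, and Zwiebel J, Persuasion bias, social influence, and unidimensional opinions, *The Quarterly Journal of Economics*, 2003, **118**(3): 909–968.

[5] Jadbabaie A, Molavi P, Sandroni A, and Tahbaz-Salehi A, Non-Bayesian social learning, *Games and Economic Behavior*, 2012, **76**(1): 210–225.

[6] Liu Q, Fang A, Wang L, and Wang X, Social learning with time-varying weights, *Journal of Systems Science and Complexity*, 2014, **27**: 581–593.

[7] Molavi P and Jadbabaie A, On non-Bayesian social learning, arXiv:1103.4395, 2011.

[8] Parasnis R, Franceschetti M, and Touri B, Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity, arXiv:2010.06695, 2020.

[9] Solomonoff R J, Complexity-based induction systems: Comparisons and convergence theorems, *IEEE Trans. Information Theory*, 1978, **24**(4): 422–432.

[10] Seneta E, *Non-Negative Matrices and Markov Chains*, Springer, New York, 1981.

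[11] Cover T M and Thomas J A, *Elements of Information Theory*, 2nd Edition, Wiley, Hoboken, 2006.

[12] Molavi P, Tahbaz-Salehi A, and Jadbabaie A, A theory of non-Bayesian social learning, *Econometrica*, 2018, **86**(2): 445–490.

[13] Uribe C A and Jadbabaie A, On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs, arXiv:1812.09819, 2018.

[14] Oukaci S, Rodríguez Farrés P, and Cerquides J, Non-Bayesian social learning with heterogeneous and time-varying aggregation rules, arXiv:2610.13611, 2026.

[15] Touri B and Nedić A, Product of random stochastic matrices, *IEEE Trans. Automatic Control*, 2014, **59**(2): 437–448.
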